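# THE OPTIMAL WASSERSTEIN RATE IN THE INVARIANCE PRINCIPLE FOR GENERALIZED L-STATISTICS WITH MEASURABLE KERNELS OF POLYNOMIAL GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized L-statistic is an integral functional of the uniform quantile process. For every Borel kernel of polynomial growth and every $1\le p<\infty$, we prove that the Wasserstein distance $W_p$ between this functional and the same functional of the Brownian bridge is at most $Cn^{-1/2}$, where $C$ depends only on $p$ and the growth bound. No continuity or nondegeneracy is assumed, and the order cannot be improved in this class. For bounded kernels, the result applies to samples from an arbitrary distribution. We also find all limit laws for locally uniformly bounded sequences of kernels.

*Keywords:* order statistics, generalized L-statistics, integral-type functionals, invariance principle, Wasserstein distance, gamma bridge, Stein kernel.

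## 1. INTRODUCTION

Let $X_{n:1}\le\dots\le X_{n:n}$ be the order statistics of $n$ independent observations with distribution function $F$, and let $U_{n:i}$ be those of a uniform sample on $[0,1]$. A *generalized L-statistic* is a sum

$$\Phi_n=\sum_{i=1}^n h_{ni}(X_{n:i})\tag{1}$$

with Borel functions $h_{ni}$. This class, introduced by Zitikis [21], contains the linear combinations of functions of order statistics and the statistics of Cramér–von Mises type. Its characteristic functions and tails were studied by Borisov and Baklanov [2], [7], [8].

We use an integral representation that differs from the one in [2] only in normalization and in the choice of the partition. Put $N=n+1$, $t_i=i/N$, $U_{n:0}=0$, and $U_{n:N}=1$. For $0\le i\le N$, let

$$G_n(t)=\sqrt N\,(U_{n:i}-t_i),\qquad t\in\Delta_i=\Big[t_i-\frac1{2N},\,t_i+\frac1{2N}\Big)\cap(0,1).$$

Let $w^0$ be a Brownian bridge. For a Borel function $\varphi$ on $(0,1)\times\mathbb R$, called the kernel, set

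$$A_n(\varphi)=\int_0^1\varphi(t,G_n(t))\,dt,\qquad A(\varphi)=\int_0^1\varphi(t,w^0(t))\,dt.\tag{2}$$

Each $A_n(\varphi)$ is a generalized L-statistic. Conversely, $\Phi_n$ is distributed as $A_n(\varphi)$ with

$$\varphi(t,x)=Nh_{ni}\big(F^{-1}(t_i+x/\sqrt N)\big),\qquad t\in\Delta_i,\quad 1\le i\le n,\quad 0<t_i+x/\sqrt N<1,\tag{3}$$

and $\varphi=0$ elsewhere. Baklanov and Borisov [2, Theorem 3] proved convergence in distribution to $A(\varphi)$ when the kernels converge locally uniformly to a continuous function $\varphi$. Much of their paper is directed at removing regularity assumptions. This suggests asking how close $A_n(\varphi)$ is to $A(\varphi)$ when only the size of the kernel is known.

Earlier estimates of the rate fall into three groups. The first uses differentiability of the kernel. For integral functionals of random walks with a bounded limit density, Sawyer [20] obtained the rate $n^{-1/2}\ln^\beta n$ in the uniform metric; see also Borisov [5]. For smooth nondegenerate functionals, such as the $\omega^2$-statistic, there are sharper bounds and asymptotic expansions [3].

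The second group rests on a coupling of paths. By the method of Komlós, Major, and Tusnády [16] (see [6] for $G_n$), the uniform distance between $G_n$ and $w^0$ can be made of order $n^{-1/2}\ln n$. This gives the rate $n^{-1/2}\ln n$ for kernels that are Lipschitz in $x$. For a measurable kernel, closeness of two paths does not by itself imply closeness of the integrals.

The third group concerns sums of independent random variables, the analogue of linear kernels. Here the rate $n^{-1/2}$ in the Wasserstein distance $W_p$ was established, under moment conditions, by Rio [19] for $p\le2$ and by Bobkov [4] for all $p$.

In this paper, we show that the rate known for sums holds for all Borel kernels of polynomial growth, uniformly in the kernel. Thus both the regularity assumptions and the logarithm can be removed from the Wasserstein estimate. Section 2 contains this result and shows that its order is exact. In Section 3, we use it to describe the limit laws.

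## 2. THE RATE OF APPROXIMATION

### 2.1. Main results

The distance $W_p(X,Y)$ is the minimum of $\|X-Y\|_p$ over all couplings of $X$ and $Y$. It equals the $L^p(0,1)$-distance between the quantile functions, so that one coupling is optimal for all $p\ge1$.

**THEOREM 1.** *Let $p\ge1$ and $q\ge0$, and let $\varphi$ be a Borel function such that*

$$|\varphi(t,x)|\le\Big(1+\frac{|x|}{\sqrt{t(1-t)}}\Big)^q.\tag{4}$$

*Then, for all $n\ge1$,*

$$W_p\big(A_n(\varphi),A(\varphi)\big)\le\frac{C(p,q)}{\sqrt n}.\tag{5}$$

The kernel may depend on $n$ in any way, and $A(\varphi)$ may have atoms or an arbitrarily small variance. Condition (4) admits, for example, the kernels $|x|^q$, $x^2/(t(1-t))$, and the indicator of any Borel subset of $(0,1)\times\mathbb R$.

**THEOREM 2.** *There are a bounded infinitely differentiable kernel $\varphi$ and a constant $c>0$ such that $W_1(A_n(\varphi),A(\varphi))\ge cn^{-1/2}$ for all $n\ge2$.*

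Applying Theorem 1 with $q=0$ to the kernel (3) divided by $N$, we obtain a statement with no assumption on the sample distribution.

**COROLLARY 1.** *Let $F$ be arbitrary, let $|h_{ni}|\le1$, and let $\varphi$ be given by* (3). *Then $W_p(\Phi_n,A(\varphi))\le C(p)\sqrt n$.*

The fluctuations of $\Phi_n$ itself can be of order $n$ here, as they are for the number of indices $i$ with $U_{n:i}>t_i$.

**COROLLARY 2.** *Under condition* (4), *for all $p\ge1$, $y\in\mathbb R$, and $\delta>0$,*

$$\mathbb P\{A_n(\varphi)>y+\delta\}\le\mathbb P\{A(\varphi)>y\}+C(p,q)(\delta\sqrt n)^{-p},$$

*and the same is true with $A_n$ and $A$ interchanged. If $A(\varphi)$ has a density bounded by $B$, then*

$$\sup_y\big|\mathbb P\{A_n(\varphi)\le y\}-\mathbb P\{A(\varphi)\le y\}\big|\le C(p,q)\,(B/\sqrt n)^{p/(p+1)}.$$

This follows from (5) by the Markov inequality and optimization in $\delta$.

*Remark.* The coupling in Theorem 1 depends on the kernel. In the uniform metric, Corollary 2 gives every exponent below $1/2$. We do not prove the exponent $1/2$ in that metric, and for Lipschitz kernels the path coupling gives a better uniform bound than Corollary 2.

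To prove Theorem 1, we join $G_n$ to $w^0$ by a family of gamma bridges and differentiate with respect to the parameter. The derivative splits into about $\ln n$ dyadic scales, as in the scheme of [16]. Estimating the scales separately would lose a logarithm. We show that, up to summable errors, each scale can be represented by a random variable that is linear in the kernel. These variables are almost orthogonal, because each spatial frequency of the kernel acts essentially on one scale.

From now on, we fix $q$ and assume without loss of generality that $p\ge16$. Positive constants $c$ and $C$ depend only on $p$ and $q$, and $C_s$ may also depend on $s$. We write $s^*=s/(s-1)$.

### 2.2. Gamma bridges

Let $\gamma$ be the gamma process with $\gamma(1)$ standard exponential. For $0<\theta\le1$, put

$$S_t=\theta\gamma(t/\theta^2)-t/\theta .$$

For $\theta=0$, let $S$ be a Wiener process. Let $\pi_t$ be the density of $S_t$, and let $\mathcal F_t=\sigma(S_v:\,v\le t)$. Uniformly in $0\le\theta\le1$ and $t\ge1$,

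$$\Big\|\sup_{v\le t}|S_v|\Big\|_s\le C_s\sqrt t,\qquad \frac c{\sqrt t}\le\pi_t(0)\le\sup\pi_t\le\frac C{\sqrt t},\qquad |\mathbb Ee^{\mathrm i\xi S_t}|\le e^{-t\min(1,\xi^2)/4}.\tag{6}$$

The first bound follows from the Doob inequality, since the $j$th cumulant of $S_t$, $j\ge2$, is $(j-1)!\,t\theta^{j-2}$. The second follows from the Stirling formula, and the third from $(1+\theta^2\xi^2)^{1/\theta^2}\ge1+\xi^2$.

We need two consequences of (6). If the times $a_1<a_2<\cdots$ are at least $\ell\ge1$ apart and $u=\ell\min(1,\xi^2)$, then, for complex numbers $c_j$,

$$\mathbb E\Big|\sum_jc_je^{\mathrm i\xi S_{a_j}}\Big|^2\le\sum_{i,j}|c_ic_j|e^{-|i-j|u/4}\le C(1+u^{-1})\sum_j|c_j|^2.\tag{7}$$

Next, let $h=(h_k)$ be a finite sequence of functions, and let $Z(h)=\sum_k\int h_k(S_\tau+x)\,\nu_k(dx)$, where $\tau\ge1$ and the random finite signed measures $\nu_k$ are jointly independent of $S_\tau$. We call $h_k(x)=c_ke^{\mathrm i\xi x}$, $\xi\ne0$, an *exponential input*. Suppose that $\mathbb E|Z|^2\le B^2\sum|c_k|^2$ for all exponential inputs. Bounding the density of $S_\tau$ and applying the Plancherel identity, we get

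$$\mathbb E|Z(h)|^2\le CB^2\tau^{-1/2}\sum_k\int|h_k(x)|^2\,dx.\tag{8}$$

For $\theta>0$, introduce the scores $\zeta_t=\partial_\theta\ln\pi_t$ and $\lambda_t=-\partial_x\ln\pi_t$.

**LEMMA 1.** *There is $\theta_0=\theta_0(p)\in(0,1/2]$ such that, for $0<\theta\le\theta_0$ and $s,t\ge1$,*

$$\|\zeta_t(S_t)\|_{16p}+\|\lambda_t(S_t)\|_{16p}\le Ct^{-1/2},\qquad \mathbb E\zeta_t(S_t)=\mathbb ES_t\zeta_t(S_t)=0,\tag{9}$$

$$\mathbb E\big(\zeta_s(S_s)+\zeta_t(S_{s+t}-S_s)\mid S_{s+t}\big)=\zeta_{s+t}(S_{s+t}),\qquad \mathbb E\big(\lambda_t(S_{s+t}-S_s)\mid S_{s+t}\big)=\lambda_{s+t}(S_{s+t}).\tag{10}$$

*Proof.* Put $\alpha=t/\theta^2$ and $v=\theta x/t$. Then $\pi_t(x)=\theta^{-1}y^{\alpha-1}e^{-y}/\Gamma(\alpha)$ with $y=\alpha(1+v)$. Differentiation gives

$$\lambda_t(x)=\frac{v+1/\alpha}{\theta(1+v)},$$

$$\zeta_t(x)=-\frac{2\alpha}\theta\bigg\{\Big(\ln\alpha-\frac{\Gamma'(\alpha)}{\Gamma(\alpha)}-\frac1{2\alpha}\Big)+\frac v{2\alpha(1+v)}-\int_0^v\frac{z^2\,dz}{2(1+z)^2}\bigg\}.$$

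The expression in parentheses is $O(\alpha^{-2})$, and the modulus of the integral is at most $|v|^3(1+(1+v)^{-2})$. For $x=S_t$, we have $\|v\|_j\le C_j\alpha^{-1/2}$ and $\|(1+v)^{-1}\|_j\le2$ for all positive integers $j\le\alpha/2$. Since $\theta\sqrt\alpha=\sqrt t$, the Hölder inequality gives the bound in (9) when $\theta_0$ is small enough.

The identities follow by differentiating $\int\pi_t\,dx=1$, $\int x\pi_t\,dx=0$, and $\pi_s*\pi_t=\pi_{s+t}$. There are no boundary terms, since $\alpha\ge4$. The lemma is proved.

Let $T\ge16$ be a power of two. We write $\overline{\mathbb P}$ and $\overline{\mathbb E}$ for the law of $S$ conditioned on $S_T=0$ and the corresponding expectation. Unless stated otherwise, norms refer to the unconditioned law $\mathbb P$. We repeatedly use two properties of the bridge.

* On $\mathcal F_{3T/4}$, we have $d\overline{\mathbb P}/d\mathbb P=\pi_{T/4}(-S_{3T/4})/\pi_T(0)\le C$.
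* The finite-dimensional distributions of $\overline{\mathbb P}$ are invariant under the reflection $S_t\mapsto-S_{T-t}$.

Theorem 1 will be reduced to the following statement.

**PROPOSITION.** *Let $h_1,\dots,h_{T-1}\in C^1(\mathbb R)$ satisfy*

$$|h_k(x)|+|h_k'(x)|\le C\Big(1+\frac{|x|}{\sqrt{\min(k,T-k)}}\Big)^q,\tag{11}$$

*and let $\mu_\theta$ be the law of $\Psi=\sum_kh_k(S_k)$ under $\overline{\mathbb P}$. Then $W_p(\mu_\theta,\mu_0)\le C\sqrt T$ for $0<\theta\le\theta_0$.*

By a *dyadic interval* we mean $I=[a,b]=[j\ell,(j+1)\ell]$, where $j\ge0$ is an integer and $\ell\in\{2,4,8,\dots\}$. The notation $k\in I$ will mean that $k$ is an integer with $a<k<b$. With $\bar a=(a+b)/2$, put

$$Y_I=\sum_{k\in I}h_k(S_k),\qquad H_I=\zeta_{\ell/2}(S_{\bar a}-S_a)+\zeta_{\ell/2}(S_b-S_{\bar a})-\zeta_\ell(S_b-S_a).$$

By Lemma 1,

$$\|H_I\|_{16p}\le C\ell^{-1/2},\qquad \mathbb E(H_I\mid S_a,S_b)=0,\qquad \mathbb EH_I(S_k-S_a)=0\quad(k\in I).\tag{12}$$

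For the last identity, note that each term of $H_I$ is a function of one increment. The conditional mean of $S_k-S_a$ given that increment is a multiple of it, so (9) applies.

Under $\overline{\mathbb P}$, the vector $(S_1,\dots,S_{T-1})$ has the density $\prod_{k=1}^T\pi_1(x_k-x_{k-1})/\pi_T(0)$, where $x_0=x_T=0$. This density is continuously differentiable and has compact support, locally uniformly in $\theta>0$. Its logarithmic derivative in $\theta$ is the telescoping sum of the $H_I$. Hence, for continuous $f$,

$$\partial_\theta\int f\,d\mu_\theta=\sum_{I\subset[0,T]}\overline{\mathbb E}f(\Psi)H_I,\tag{13}$$

where the sum is over dyadic intervals.

### 2.3. Moment inequalities for sums of local functionals

Consider functionals of the form

$$z_I(h)=\omega_I\sum_{k\in I}\big\{h_k(S_a+X_{Ik})-h_k(S_a+X'_{Ik})\big\}.$$

Here $\omega_I$, $X_{Ik}$, and $X'_{Ik}$ are functions of the increments of $S$ on $I$ and of an auxiliary random element attached to $I$. The auxiliary elements are independent of one another and of $S$. For an exponential input, $z_I=e^{\mathrm i\xi S_a}\rho_I$, where $\rho_I$ is independent of $\mathcal F_a$. Put $u=\ell\min(1,\xi^2)$ and $|c|_I^2=\sum_{k\in I}|c_k|^2$. We assume that

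$$\|\omega_I\|_{4p}\le C\ell^{-1/2},\qquad \Big\|\max_k(|X_{Ik}|+|X'_{Ik}|)\Big\|_s\le C_s\sqrt\ell\quad\text{for all }s,\tag{14}$$

$$\|\rho_I\|_2+u^{-1/2}|\mathbb E\rho_I|\le\beta_\ell(\xi)|c|_I,\qquad\text{where }\sum_\ell\beta_\ell(\xi)\le C\text{ for all }\xi\ne0.\tag{15}$$

**LEMMA 2.** *Let $0\le\theta\le1$, let $m$ be a power of two, and let $Z=\sum z_I$ be a sum over some dyadic subintervals of $[0,m]$ satisfying* (14) *and* (15). *If $|h_k(x)|\le C(1+|x|/\sqrt m)^q$, then*

$$\|Z(h)\|_{2p}\le C\sqrt m.$$

*This remains true if $S$ starts from an independent point with $\|S_0\|_s\le C_s\sqrt m$ for all $s$.*

The Fourier argument in the first step is of the kind used by Altmeyer [1] for the discretization of occupation times.

*Proof. Step 1.* Let $|h_k|\le1$, and let $S_0$ be nonrandom. We show that $\mathbb E|Z(h)|\le C\sqrt m$. By translation, we may take $S_0=0$. An interval $[0,\ell]$ contributes at most $C\sqrt\ell$. Every other interval lies in one of the blocks $[\tau,2\tau]$, $\tau=2,4,\dots,m/2$. Let $Z_\tau$ be the part of $Z$ coming from this block.

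For an exponential input and a fixed $\ell$, the variables $e^{\mathrm i\xi S_a}(\rho_I-\mathbb E\rho_I)$ are orthogonal, and (7) applies to $\sum e^{\mathrm i\xi S_a}\mathbb E\rho_I$. By (15), the intervals of length $\ell$ contribute at most $C\beta_\ell(\xi)(\sum|c_k|^2)^{1/2}$ to $\|Z_\tau\|_2$. Thus (8) holds for $Z_\tau$ with $B=C$.

Write $h=\sum_{j\ge0}h^{(j)}$, where $h_k^{(j)}(x)=h_k(x)\mathbb I\{j\le|x|/\sqrt\tau<j+1\}$. By (8), $\|Z_\tau(h^{(j)})\|_2\le C\sqrt\tau$. Let $\Lambda$ be the largest modulus of the arguments of the $h_k$ in $Z_\tau$. For $s>2$,

$$\mathbb E\Lambda^s\le C_s\Big(\tau^{s/2}+\sum_{I\subset[\tau,2\tau]}|I|^{s/2}\Big)\le C_s\tau^{s/2}.$$

Since $Z_\tau(h^{(j)})=0$ on $\{\Lambda<j\sqrt\tau\}$, we obtain

$$\mathbb E|Z_\tau(h)|\le C\sqrt\tau\sum_j\mathbb P\{\Lambda\ge j\sqrt\tau\}^{1/2}\le C\sqrt\tau .$$

It remains to sum over $\tau$.

*Step 2.* Let $\Theta(m)$ be the supremum of $m^{-1/2}\|Z(h)\|_{4p}$ over all nonrandom starting points, all $|h_k|\le1$, and all sums satisfying (14) and (15) with the given constants. By (14), $\Theta(m)\le C\sqrt m$.

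Cut $[0,m]$ into $d$ equal parts, where $d\le m/2$ is a power of two. The intervals longer than $m/d$ contribute at most $Cd\sqrt m$ to $\|Z\|_{4p}$. Let $Z^{(1)},\dots,Z^{(d)}$ be the sums over the parts. Given the past, each of them is a sum of the same type, so its conditional first absolute moment is at most $C\sqrt{m/d}$ by Step 1. We apply to $|Z^{(i)}|$ the Rosenthal inequality for nonnegative adapted variables (see [15]):

$$\Big\|\sum X_i\Big\|_s\le C_s\Big\|\sum\mathbb E(X_i\mid\mathcal A_{i-1})\Big\|_s+C_s\Big(\sum\|X_i\|_s^s\Big)^{1/s}.$$

This gives $\Theta(m)\le Cd+Cd^{1/(4p)-1/2}\Theta(m/d)$. Fix $d$ so large that the last coefficient is at most $1/2$. Then $\Theta(m)\le C$ by induction.

*Step 3.* For general $h$, define $h^{(j)}$ as above with $\tau=m$, and let $\Lambda$ refer to the whole sum $Z$. By Step 2, applied conditionally on $S_0$, and the Hölder inequality,

$$\|Z(h)\|_{2p}\le C\sqrt m\sum_j(2+j)^q\,\mathbb P\{\Lambda\ge j\sqrt m\}^{1/(4p)}\le C\sqrt m .$$

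The lemma is proved.

We return to the setting of the Proposition. For each dyadic $I$, resample $(S_k)_{k\in I}$ given $S_a$ and $S_b$, using an independent Dirichlet vector as the auxiliary element. Let $Y_I'$ and $H_I'$ be the resulting values of $Y_I$ and $H_I$. For a block $[m,2m]$ with $m\in\{2,4,\dots,T/4\}$, put

$$r_I=\tfrac12(Y_I-Y_I')(H_I-H_I'),\qquad R_\ell=\sum_{I\subset[m,2m],\ |I|=\ell}r_I .$$

**LEMMA 3.** *We have*

$$\|R_\ell\|_{2p}\le C\sqrt m,\qquad \Big\|\sum_\ell R_\ell\Big\|_{2p}\le C\sqrt m.\tag{16}$$

*If $K=m/\ell$ and $1\le L\le K/2$, then*

$$\mathbb E\Big|\sum_{I\subset[m,2m],\ |I|=\ell}\mathbb E(r_I\mid\mathcal F_{a-L\ell})\Big|\le C\sqrt m\,K^{1/32}L^{-1/2}.\tag{17}$$

*Proof.* The $r_I$ are local functionals satisfying (14). To check (15), take an exponential input.

If $u\le1$, then $u=\ell\xi^2$ and $\|Y_I-Y_I'\|_4\le C\ell|\xi||c|_I$. Hence $\|\rho_I\|_2\le Cu^{1/2}|c|_I$. Moreover, by (12),

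$$|\mathbb E\rho_I|=\Big|\sum_{k\in I}c_k\,\mathbb EH_I\big\{e^{\mathrm i\xi(S_k-S_a)}-1-\mathrm i\xi(S_k-S_a)\big\}\Big|\le Cu|c|_I .$$

If $u>1$, then (7) with unit spacing gives $\|Y_I\|_2^2\le C\ell u^{-1}|c|_I^2$. Also, $|Y_I|\le\sqrt\ell\,|c|_I$. Hence $\|Y_I\|_4\le C\sqrt\ell\,u^{-1/4}|c|_I$ and $\|\rho_I\|_2\le Cu^{-1/4}|c|_I$.

Thus (15) holds with $\beta_\ell(\xi)=C\min(u^{1/2},u^{-1/4})$, and (16) follows from Lemma 2.

For an exponential input, the sum in (17) equals $\mathbb Ee^{\mathrm i\xi S_{L\ell}}\sum_Ie^{\mathrm i\xi S_{a-L\ell}}\mathbb E\rho_I$. By (6) and (7), its second absolute moment is at most

$$Cue^{-Lu/2}\sum|c_k|^2\le CL^{-1}\sum|c_k|^2 .$$

Put $\varepsilon=1/(32q+16)$. Inequality (8) with $\tau=m/2$ gives (17) for the functions $h_k(x)\mathbb I\{|x|\le K^\varepsilon\sqrt m\}$. By (6), the discarded part of $h_k(S_k)$ has $L^2$-norm at most $C/K$. The discarded parts therefore contribute at most $C\sqrt\ell\le C\sqrt{m/L}$ in total. The lemma is proved.

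### 2.4. Inequalities for conditionally independent blocks

The next lemma says that the law of $Y_I$ cannot resemble a lattice distribution with span of order $\ell$.

**LEMMA 4.** *For every dyadic $I\subset[0,T]$, there is a function $D_I\ge0$ of $(S_a,\dots,S_b)$ such that, conditionally on $S_a$ and $S_b$,*

$$\|\phi(Y_I)-\mathbb E\phi(Y_I)\|_s\le\|D_I\phi'(Y_I)\|_s,\qquad 1\le s\le2,\quad\phi\in C^1(\mathbb R).\tag{18}$$

*Moreover, $\|D_I\|_{4p}\le C\ell$, under $\mathbb P$ if $I\subset[0,T/2]$ and under $\overline{\mathbb P}$ if $I=[0,T]$.*

*Proof.* For $a<j\le b$, put

$$e_j=1+\theta(S_j-S_{j-1}),\qquad \bar e=\ell^{-1}\sum_je_j,\qquad V_j=\sum_{j\le k<b}h_k'(S_k).$$

Given $S_a$ and $S_b$, we may write $e_j=\ell\bar e\,g_j/g$, where the $g_j$ are independent gamma variables with shape $\theta^{-2}$. Their sum $g$ is independent of the ratios $g_j/g$.

The density of $\sqrt{g_j}$ has the form $e^{-P}$ with $P''\ge2$ on $(0,\infty)$. Therefore $\sqrt{g_j}$ is a smooth 1-Lipschitz function of a standard normal variable (the one-dimensional case of the contraction theorem [10]). With $\bar V=\sum g_jV_j/g$, we have $\partial Y_I/\partial g_j=\ell\bar e\,(V_j-\bar V)/(\theta g)$. The gradient with respect to the normal variables thus satisfies

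$$|\nabla Y_I|^2\le4\sum_jg_j\Big(\frac{\partial Y_I}{\partial g_j}\Big)^2\le4\,\frac{\mathbb Eg}g\,\bar e\sum_je_jV_j^2 .$$

For a function $\Xi$ of a standard Gaussian vector and $1\le s\le2$, the Pisier inequality [18] gives $\|\Xi-\mathbb E\Xi\|_s\le(\pi/2)\||\nabla\Xi|\|_s$. Since $\mathbb E(\mathbb Eg/g)\le2$, we obtain (18) with $D_I=5(\bar e\sum e_jV_j^2)^{1/2}$.

Next we show that, for any $l$ consecutive indices $k$ in $[1,T/2]$,

$$\Big\|\sum_kh_k'(S_k)\Big\|_{8p}\le C\sqrt l.\tag{19}$$

This is a discrete form of an estimate of Davie [13], and we prove it by time reversal (cf. [14]). With $x_k=S_k-S_{k-1}$, write

$$h_k'(S_k)=\{h_k'(S_k)-h_k(S_k)\lambda_1(x_k)\}+h_k(S_k)\{\lambda_1(x_k)-\lambda_k(S_k)\}+h_k(S_k)\lambda_k(S_k).$$

Integration by parts shows that the first terms are martingale differences. The second term is a function of $(S_{k-1},S_k)$, and by (10) it is centered given $(S_j)_{j\ge k}$. So the second terms are reversed martingale differences. Terms of both kinds are bounded in $L^{8p}$ by (9) and (11), and the third term has norm at most $Ck^{-1/2}$. The Burkholder inequality gives (19).

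Consequently, $\|V_j\|_{8p}\le C\sqrt\ell$. For $I=[0,T]$, this holds under $\overline{\mathbb P}$, as one sees by splitting the sum at $T/2$ and using the reflection. All moments of the $e_j$ are bounded, so

$$\|D_I\|_{4p}^2\le25\sum_j\|\bar ee_j\|_{4p}\|V_j\|_{8p}^2\le C\ell^2.$$

The lemma is proved.

The following lemma concerns arbitrary independent triples $(y_j,\eta_j,D_j)$, $1\le j\le K$, in $L^{4p}$. Suppose that $y_j$ is bounded, that $\mathbb Ey_j=\mathbb E\eta_j=0$, and that (18) holds with $(y_j,D_j)$ in place of $(Y_I,D_I)$. Let $(y_j',\eta_j')$ be independent copies of $(y_j,\eta_j)$, and put

$$r_j=\tfrac12(y_j-y_j')(\eta_j-\eta_j'),\qquad M_j=\mathbb Er_j=\mathbb Ey_j\eta_j,$$

$$\kappa_j=\|y_j\|_{4p}+\|\eta_j\|_{4p}+\|D_j\|_{4p},\qquad \kappa=1+\Big(\sum\kappa_j^{64}\Big)^{1/64}.$$

Let $y$, $\eta$, $r$, and $M$ be the sums over $j$ of $y_j$, $\eta_j$, $r_j$, and $M_j$.

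**LEMMA 5.** *For every $f\in C^1(\mathbb R)$ with bounded derivative,*

$$|\mathbb Ef(y)\eta|\le\Big\{|M|+C\Big(\sum\kappa_j^4\Big)^{1/2}\Big\}\|f'(y)\|_{(2p)^*},\tag{20}$$

$$|\mathbb Ef(y)\eta-\mathbb Ef'(y)r|\le\Big(C\kappa^2K^{3/8}+2|M|\,\mathbb I\Big\{\sum M_j^2\le4\kappa^4K^{1/4}\Big\}\Big)\sup|f'|.\tag{21}$$

The proof uses Stein kernels, whose role in total-variation bounds goes back to [9]. We obtain them from a Poincaré inequality by duality, as in [12].

*Proof.* Let $X\in L^s$, $2\le s<\infty$, be a centered function of the $j$th triple. By (18), $|\mathbb EX\phi(y_j)|\le\|X\|_s\|D_j\phi'(y_j)\|_{s^*}$. The Hahn–Banach theorem yields a function $X^\#$ of the same triple such that

$$\|X^\#\|_s\le\|X\|_s,\qquad \mathbb EX\phi(y_j)=\mathbb EX^\#D_j\phi'(y_j)\quad\text{for all }\phi\in C^1 .$$

Put $v_j=\eta_j^\#D_j$, using $s=4p$, and $\tau_j=y_j^\#D_j$, using $s=2$. Then $\|v_j\|_{2p}\le\kappa_j^2$, $\mathbb Ev_j=M_j$, and, by independence,

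$$\mathbb Ef(y)\eta=\mathbb Ef'(y)\sum v_j .$$

The Marcinkiewicz–Zygmund inequality gives (20).

To prove (21), let $|f'|\le1$, $\sigma_j^2=\mathbb Ey_j^2$, and $\sigma^2=\sum\sigma_j^2$. Since $4p\ge64$, the $L^4$-norms of $\max|y_j|$, $\max|\eta_j|$, and $\max D_j$ are at most $\kappa$. Let $\mathcal N$ be a standard normal variable.

*Case 1: $\sigma\ge2\kappa K^{1/8}$.* Put $\delta_j=v_j-r_j$. We must estimate $\mathbb Ef'(y)\sum\delta_j$. Both $\mathbb Ev_jy_j$ and $\mathbb Er_jy_j$ equal $\mathbb Ey_j^2\eta_j/2$. Hence

$$\mathbb E\delta_j=\mathbb E\delta_jy_j=0,\qquad\|\delta_j\|_4\le C\kappa^2.\tag{22}$$

Since $\sigma_j^2\le\sigma^2/4$, the indices can be split into sets $J_1$ and $J_2$ such that the corresponding sums $y^{(1)}$ and $y^{(2)}$ have variances $s_1^2,s_2^2\ge\sigma^2/4$. We have $\mathbb E\tau_j=\sigma_j^2$, and symmetrization gives

$$\mathbb E\Big|\sum_{J_2}\tau_j-s_2^2\Big|\le2\,\mathbb E\Big(\sum\tau_j^2\Big)^{1/2}\le2\|\max D_j\|_2\,\sigma\le2\kappa\sigma .$$

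For continuous $g$ with $|g|\le1$, the Stein equation $s_2^2\phi'(x)-x\phi(x)=g(x)-\mathbb Eg(s_2\mathcal N)$ has a solution with $|\phi'|\le4s_2^{-2}$ [11, Lemma 2.4]. Since $\mathbb Ey^{(2)}\phi(y^{(2)})=\mathbb E\phi'(y^{(2)})\sum_{J_2}\tau_j$, we get

$$|\mathbb Eg(y^{(2)})-\mathbb Eg(s_2\mathcal N)|\le C\kappa/\sigma .$$

Apply this to the translates of $f'$, and put $\tilde g(x)=\mathbb Ef'(x+s_2\mathcal N)$. Then

$$\Big|\mathbb E\{f'(y)-\tilde g(y^{(1)})\}\sum_{J_1}\delta_j\Big|\le\frac{C\kappa}\sigma\,\mathbb E\Big|\sum_{J_1}\delta_j\Big|\le\frac{C\kappa^3\sqrt K}\sigma .$$

We have $|\tilde g''|\le C\sigma^{-2}$. Expanding $\tilde g$ at $y^{(1)}-y_j$ and using (22), we find

$$\Big|\sum_{J_1}\mathbb E\tilde g(y^{(1)})\delta_j\Big|\le\frac C{\sigma^2}\sum_j\sigma_j\|y_j\|_4\|\delta_j\|_4\le\frac{C\kappa^3\sqrt K}\sigma .$$

The set $J_2$ is treated in the same way. As $\kappa^3\sqrt K/\sigma\le\kappa^2K^{3/8}$, inequality (21) follows.

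*Case 2: $\sigma<2\kappa K^{1/8}$.* Since $|M_j|\le\kappa\sigma_j$, the indicator in (21) equals one. For $Q=\sum y_j^2$, we have

$$\|Q\|_2^2\le\sigma^4+\sum\mathbb Ey_j^4\le\sigma^4+\kappa^2\|Q\|_2 .$$

Hence $\|Q\|_2\le\sigma^2+\kappa^2\le5\kappa^2K^{1/4}$, and therefore

$$\sum\mathbb Ey_j^2|\eta_j|\le C\kappa^3K^{1/4},\qquad\sum\mathbb Er_j^2\le C\kappa^4K^{1/4}.$$

The second bound gives $|\mathbb Ef'(y)r|\le|M|+C\kappa^2K^{1/8}$.

Put $f_\varepsilon(x)=\mathbb Ef(x+\varepsilon\mathcal N)$, so that $|f-f_\varepsilon|\le\varepsilon$ and $|f_\varepsilon''|\le1/\varepsilon$. Expansion at $y-y_j$ gives

$$|\mathbb Ef_\varepsilon(y)\eta_j-M_j\mathbb Ef_\varepsilon'(y)|\le\varepsilon^{-1}\big(\mathbb Ey_j^2|\eta_j|+\sigma_j|M_j|\big).$$

Consequently,

$$|\mathbb Ef(y)\eta|\le|M|+\varepsilon\kappa\sqrt K+C\varepsilon^{-1}\kappa^3K^{1/4}.$$

Taking $\varepsilon=\kappa K^{-1/8}$, we obtain (21). The lemma is proved.

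### 2.5. Proofs of the main results

*Proof of the Proposition.* Write $\|\cdot\|_{s,\theta}$ for the norm in $L^s(\mu_\theta)$. We show that, for $f\in C^1$ with bounded derivative and $0<\theta\le\theta_0$,

$$\Big|\partial_\theta\int f\,d\mu_\theta\Big|\le C\sqrt T\,\|f'\|_{p^*,\theta}.\tag{23}$$

*Step 1. One scale in one block.* Fix $m\in\{2,4,\dots,T/4\}$ and a dyadic length $\ell\le m$. Let $I_j=[a_j,a_j+\ell]$, $1\le j\le K=m/\ell$, be the consecutive dyadic intervals filling $[m,2m]$. Put

$$\mathcal E_\ell(f)=\overline{\mathbb E}f(\Psi)\sum_jH_{I_j}-\overline{\mathbb E}f'(\Psi)R_\ell .$$

Let $\mathcal G$ be generated by those $S_k$, $0\le k\le T$, for which $k$ is not interior to any $I_j$. Given $\mathcal G$, the pieces of the path on the $I_j$ are independent, and they have the same laws under $\mathbb P$ and $\overline{\mathbb P}$. By Lemma 4, we may apply Lemma 5 conditionally on $\mathcal G$ to

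$$y_j=\frac{Y_{I_j}-\mathbb E(Y_{I_j}\mid\mathcal G)}\ell,\qquad\eta_j=\sqrt\ell\,H_{I_j},\qquad D_j=\frac{D_{I_j}}\ell$$

and to the function $x\mapsto\ell^{-1}f(\overline{\mathbb E}(\Psi\mid\mathcal G)+\ell x)$. With this normalization, $\mathcal E_\ell(f)$ is $\sqrt\ell$ times the $\overline{\mathbb P}$-mean of the difference in (21).

The quantities $\kappa_j$ and $M_j$ are functions of the values of $S$ at the ends of $I_j$. Since $d\overline{\mathbb P}/d\mathbb P\le C$ on $\mathcal F_{3T/4}$, it suffices to estimate them under $\mathbb P$. We have

$$\|\kappa_j\|_{4p}\le C,\qquad\mathbb E\kappa^{64}\le CK,\qquad\sqrt\ell\,M=\mathbb E(R_\ell\mid\mathcal G).$$

From (16), (20), and the Hölder inequality, we get

$$|\mathcal E_\ell(f)|\le C\sqrt m\,\|f'\|_{(2p)^*,\theta}.\tag{24}$$

We claim that also

$$|\mathcal E_\ell(f)|\le C\sqrt m\,K^{-1/32}\sup|f'|.\tag{25}$$

Since $\mathbb E\kappa^2\le CK^{1/32}$, by (21) it is enough to prove that

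$$\mathbb E|M|\,\mathbb I\Big\{\sum M_j^2\le4\kappa^4K^{1/4}\Big\}\le CK^{15/32}.\tag{26}$$

As $|M_j|\le\kappa^2$, we may assume that $K\ge4$. The event $\{\kappa>K^{1/16}\}$ contributes at most $K^{1-62/16}\mathbb E\kappa^{64}\le C$. It remains to estimate $\mathbb E|M|\mathbb I_\Omega$, where $\Omega=\{\sum M_j^2\le4\sqrt K\}$.

Put $L=\lceil K^{1/8}\rceil$ and $\widetilde M_j=\mathbb E(M_j\mid\mathcal F_{a_j-L\ell})$. By (17), $\mathbb E|\sum\widetilde M_j|\le CK^{15/32}$. Now let $i$ and $j$ run over one residue class modulo $L+1$, and let $\chi_j=\mathbb I\{\sum_{i<j}M_i^2\le4\sqrt K\}$. This indicator is $\mathcal F_{a_j-L\ell}$-measurable and equals one on $\Omega$. The variables $\chi_j(M_j-\widetilde M_j)$ are martingale differences, so

$$\mathbb E\Big(\sum\chi_j(M_j-\widetilde M_j)\Big)^2\le\mathbb E\sum\chi_jM_j^2\le4\sqrt K+\mathbb E\kappa^4\le C\sqrt K .$$

Summing over the classes gives $\mathbb E|M-\sum_{j\le K}\widetilde M_j|\mathbb I_\Omega\le CLK^{1/4}\le CK^{3/8}$. This proves (26) and (25).

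*Step 2. Summation over scales.* By (24), there is a function $\psi_\ell$ with

$$\mathcal E_\ell(f)=\int f'\psi_\ell\,d\mu_\theta,\qquad \|\psi_\ell\|_{2p,\theta}\le C\sqrt m.$$

Since $f'$ is an arbitrary bounded continuous function, (25) means that $\|\psi_\ell\|_{1,\theta}\le C\sqrt m\,K^{-1/32}$. Interpolating between the two bounds, we get $\|\psi_\ell\|_{p,\theta}\le C\sqrt m\,(\ell/m)^{1/(64p)}$. These bounds form a geometric series in $\ell$. Together with the second inequality in (16), they give

$$\Big|\sum_{I\subset[m,2m]}\overline{\mathbb E}f(\Psi)H_I\Big|=\Big|\overline{\mathbb E}f'(\Psi)\sum_\ell R_\ell+\sum_\ell\mathcal E_\ell(f)\Big|\le C\sqrt m\,\|f'\|_{p^*,\theta}.$$

For $I=[0,\ell]$, the same conditional application of (20) with $K=1$ gives

$$|\overline{\mathbb E}f(\Psi)H_I|\le C\sqrt\ell\,\|f'\|_{p^*,\theta}.$$

This includes $\ell=T$, where the moments are taken under $\overline{\mathbb P}$. In that case, the first two terms of $H_I$ have $L^{4p}$-norms at most $CT^{-1/2}$ by (9) and the two properties of the bridge, and $\zeta_T(0)$ is the mean of their sum.

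Up to reflection, every dyadic subinterval of $[0,T]$ either has the form $[0,\ell]$ or lies in a block $[m,2m]$. Summing over $\ell$ and $m$ in (13), we obtain (23).

*Step 3. Integration in $\theta$.* We use the usual estimate of a Wasserstein distance by the speed of a curve of measures (cf. [17]). Let $\tilde\mu_\theta$ be the convolution of $\mu_\theta$ with the standard normal law, and let $F_\theta$ be its distribution function. By the Jensen inequality, (23) also holds for $\tilde\mu_\theta$. The function $F_\theta(x)$ is continuously differentiable in $(\theta,x)$, and $\partial_xF_\theta>0$.

For compactly supported $f'$, we have $\partial_\theta\int f\,d\tilde\mu_\theta=-\int f'\,\partial_\theta F_\theta\,dx$. Therefore, by duality,

$$\|\partial_\theta F_\theta^{-1}\|_{L^p(0,1)}=\Big\|\frac{\partial_\theta F_\theta}{\partial_xF_\theta}\Big\|_{L^p(\tilde\mu_\theta)}\le C\sqrt T .$$

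Integrating in $\theta$ and using $W_p(\tilde\mu_\theta,\mu_\theta)\le C$, we get $W_p(\mu_\theta,\mu_{\theta'})\le C\sqrt T$ for $0<\theta'<\theta\le\theta_0$. As $\theta'\to0$, the finite-dimensional distributions of the gamma bridge converge to those of the Brownian bridge on $[0,T]$. Thus $\mu_{\theta'}\to\mu_0$ weakly, and it remains to use the lower semicontinuity of $W_p$. The proposition is proved.

*Proof of Theorem 1.* Let $T$ be the power of two with $\theta_0^2N/2<T\le\theta_0^2N$. If $T<16$, then $n$ is bounded, and (5) holds because both variables have bounded $L^p$-norms by (4). So let $T\ge16$.

For $1\le i\le n$ and $|v|\le1/2$, put $g_{iv}(x)=\varphi(t_i+v/N,x/\sqrt T)$. Under $\overline{\mathbb P}$, consider

$$\int_{-1/2}^{1/2}\sum_{i=1}^ng_{iv}(S_{s_{iv}})\,dv\tag{27}$$

in the following two cases:

(a) $\theta=\sqrt{T/N}$ and $s_{iv}=Tt_i$;

(b) $\theta=0$ and $s_{iv}=T(t_i+v/N)$.

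Given $\gamma(N)=N$, the vector $(\gamma(i)/N)_{i\le n}$ is distributed as $(U_{n:i})_{i\le n}$. So in case (a), the vector $(S_{Tt_i}/\sqrt T)$ is distributed as $(G_n(t_i))$. The intervals $\Delta_0$ and $\Delta_N$ contribute at most $C/N$ to the $L^p$-norms of the integrals (2). Hence (27) is within $W_p$-distance $C$ of $NA_n(\varphi)$ in case (a), and of $NA(\varphi)$ in case (b).

Let $k_i$ be an integer in $[1,T-1]$ nearest to $Tt_i$. Then $|s_{iv}-k_i|\le2$, each value of $k_i$ occurs at most $C$ times, and

$$|g_{iv}(x)|\le C\Big(1+\frac{|x|}{\sqrt{\min(k_i,T-k_i)}}\Big)^q .$$

Fix a smooth probability density $\psi$ supported in $[-1,1]$, and put

$$h_k(x)=\sum_{i:\,k_i=k}\int_{-1/2}^{1/2}\int g_{iv}(x+z)\psi(z)\,dz\,dv .$$

These functions satisfy (11) and are the same in both cases. We claim that, in both cases and uniformly in $v$ and $|z|\le1$,

$$\Big\|\sum_i\{g_{iv}(S_{s_{iv}})-g_{iv}(S_{k_i}+z)\}\Big\|_{L^p(\overline{\mathbb P})}\le C\sqrt T.\tag{28}$$

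By the two properties of the bridge, it suffices to consider the terms with $k_i\le T/2$ and to work under $\mathbb P$. The terms with $k_i<4$ contribute at most $C$.

For a power of two $m\ge4$, split the terms with $m\le k_i<2m$ into at most $C$ classes, in each of which the $k_i$ are distinct and congruent modulo 4. After a shift of the time origin by at most 3, the intervals $I=[k_i-2,k_i+2]$ of one class are dyadic subintervals of $[0,4m]$. The corresponding terms are local functionals with $\omega_I=1$, where we set $X_{Ik}=X'_{Ik}=0$ for $k\ne k_i$. They satisfy (14). For an exponential input,

$$|\rho_I|\le2|c|_I,\qquad|\mathbb E\rho_I|\le C\min(1,|\xi|)|c|_I .$$

Thus (15) holds with $\beta_4=C$ and $\beta_\ell=0$ for $\ell\ne4$. By Lemma 2, each class contributes at most $C\sqrt m$. Summation over $m$ gives (28).

By (28) and the Minkowski inequality, in both cases (27) differs from $\Psi=\sum h_k(S_k)$ by at most $C\sqrt T$ in $L^p(\overline{\mathbb P})$. The Proposition now yields

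$$W_p\big(NA_n(\varphi),NA(\varphi)\big)\le C\sqrt T\le C\sqrt N .$$

The theorem is proved.

*Proof of Theorem 2.* Let $\varphi_0(t,x)=(1-2t)x^3$. Then $\mathbb EA(\varphi_0)=0$. By the formula for the third central moment of a beta distribution,

$$\mathbb EA_n(\varphi_0)=\frac{2\sqrt N}{(N+1)(N+2)}\sum_{i=1}^nt_i(1-t_i)(1-2t_i)^2\ge\frac{c_0}{\sqrt n},\qquad n\ge2,$$

with an absolute constant $c_0>0$. Let $\chi$ be a smooth compactly supported function with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Put $\varphi(t,x)=\varphi_0(t,x)\chi(x/B)$. Since $|\varphi_0-\varphi|\le x^4/B$, Theorem 1 applied to $B(\varphi_0-\varphi)$ gives

$$W_1\big(A_n(\varphi),A(\varphi)\big)\ge\mathbb EA_n(\varphi)-\mathbb EA(\varphi)\ge\big(c_0-C(1,4)/B\big)n^{-1/2}.$$

It remains to take $B$ large enough. The theorem is proved.

## 3. LIMIT DISTRIBUTIONS

Since Theorem 1 is uniform in the kernel, it reduces the limit problem for generalized L-statistics to a problem about the Brownian bridge. We call a family of kernels *locally bounded* if it is uniformly bounded on each strip $(0,1)\times[-B,B]$.

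**THEOREM 3.** *Let $(\varphi_n)$ be a locally bounded sequence of Borel kernels.*

(i) *Suppose that $\varphi$ is a locally bounded Borel kernel and that*

$$\iint(\varphi_n-\varphi)\,\psi\,dt\,dx\to0\tag{29}$$

*for every continuous compactly supported $\psi$. Then $A_n(\varphi_n)\xrightarrow{\mathrm d}A(\varphi)$.*

(ii) *With or without* (29), *the sequence $A_n(\varphi_n)$ is tight, and each of its subsequential limit laws is the law of $A(\varphi)$ for some locally bounded Borel kernel $\varphi$.*

*Remark.* Taking $\varphi_n=\varphi$ in (i), we see that every law named in (ii) occurs. Part (i) contains Theorem 3 of [2]. It replaces locally uniform convergence by weak convergence and drops the continuity of the limit. In particular, it allows kernels that oscillate rapidly in either variable.

*Proof of Theorem 3.* The variables $\sup_t|G_n(t)|$ are tight, and $\sup_t|w^0(t)|$ is finite. This gives the tightness in (ii). It also shows that, in proving (i), we may multiply all the kernels by $\mathbb I\{|x|\le B\}$ and so assume them uniformly bounded.

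By Theorem 1, it then suffices to show that $A(\varphi_n)\to A(\varphi)$ in $L^2$. Put $\delta_n=\varphi_n-\varphi$, and let $\rho(s,x,t,y)$ be the density of $(w^0(s),w^0(t))$ at $(x,y)$. Then

$$\mathbb EA(\delta_n)^2=\int\delta_n(s,x)\,\delta_n(t,y)\,\rho(s,x,t,y)\,ds\,dx\,dt\,dy .$$

The function $\rho$ is integrable in its four variables. Hence it can be approximated in $L^1$ by finite sums of products $\psi_1(s,x)\psi_2(t,y)$ of continuous compactly supported functions. By (29) and the boundedness of $\delta_n$, the integral tends to zero. This proves (i).

Finally, bounded subsets of $L^\infty$ on a strip are relatively sequentially compact in the weak-* topology. By the diagonal method, every subsequence of $(\varphi_n)$ has a further subsequence satisfying (29) with some locally bounded $\varphi$. Applying (i) along this subsequence, we obtain (ii). The theorem is proved.
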